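\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{The Terminal Sharpness of Gradient Descent and Momentum Methods\\ Near a Manifold of Flat Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent (GD) with step size $\eta$ just below the stability threshold of a manifold of flat minima converges to a minimum whose sharpness lies between the flat value $\lambda_*$ and $2/\eta$ \cite{mv}. We determine where in this window it stops. As the width $\eps=2/\eta-\lambda_*$ tends to zero, the answer is governed by one number $\kappa$, the ratio of the flip-bifurcation coefficient to the least normal curvature of the sharpness. For almost every initialisation near the flat minima, the terminal excess sharpness is asymptotic to $(1-1/\kappa)\eps$ if $\kappa>1$ and to $\eps/\log(1/\eps)$ if $\kappa=1$. If $\kappa<1$ it is $o(\eps)$, and under the hypotheses of \cite{mv} it has exact order $\eps^{1/\kappa}$. We also obtain a single explicit loss curve joining the subcritical, critical and supercritical regimes, and we prove both results for momentum methods. On two-layer matrix factorisation of any size, GD and the heavy ball stop asymptotically halfway across the window. Nesterov's method instead undergoes the phase transition, at the momentum $\beta\approx0.738$ solving $8\beta^3=1+3\beta$.
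\end{abstract}

\section{Introduction}

When a smooth objective $\ell:\RB^p\to\RB$ has a manifold $M$ of minimisers, the gradient descent (GD) iteration
\begin{align}
w\mapsto w-\eta\nabla\ell(w)
\end{align}
must choose among them. Linear stability restricts the choice through the \emph{sharpness} $\lambda_1$, the top eigenvalue of the Hessian: a stable minimiser has $\lambda_1\le2/\eta$. If the flattest nearby minimisers have sharpness $\lambda_*$, this leaves the window $[\lambda_*,2/\eta]$. One popular description of large-step GD says that it ends at the edge of stability, which is the top of the window. Another says that it seeks flat minima, which are at the bottom.

\textbf{The contributions of \cite{mv}:} Extending \cite{m25}, MacDonald and Vidal give a normal form for GD near a manifold $F\subset M$ of flat minima. They deduce convergence to a period-two orbit when $\eta$ slightly exceeds $2/\lambda_*$, to $F$ when $\eta=2/\lambda_*$, and to a suboptimally flat minimum when $\eta<2/\lambda_*$. Two geometric quantities appear in their hypotheses: a bifurcation coefficient $\alpha$, and the Hessian of $\lambda_1$ normal to $F$, whose least eigenvalue we call $\mu$. They compute both for matrix factorisation, but their convergence theorems need only the signs. Their subcritical theorem does not locate the limit in the window.

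We ask: \emph{as the step size rises to $2/\lambda_*$ and the window closes, what fraction of it does GD cross?} The answer is $\min\{1,\mu/\alpha\}$.

\textbf{Technical challenges of analysis:}
\begin{enumerate}
\item The initialisation is fixed while the window shrinks, so the limit is singular. The orbit shadows a non-hyperbolic critical orbit for an unbounded time, and we need relative error estimates which survive until $t=\infty$.
\item The law can fail for orbits which approach $F$ along a stiff direction of $\lambda_1$. These must be shown to form a null set, although eigenvalues may vary and cross along $F$.
\item The normal form of \cite{mv} is only $C^1$ along $M$, and it does not cover momentum.
\end{enumerate}

\textbf{Paper contributions:} Our results can be summarised as follows.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering Near flat minima, the oscillation damps itself at rate $\alpha$ and removes excess sharpness at rate $\mu$. If $\alpha>\mu$, GD crosses the fraction $\mu/\alpha$ of the stable window. If $\alpha\le\mu$, it crosses asymptotically all of it.}}
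\end{center}

\begin{enumerate}
\item We derive a normal form for a family of methods containing GD, the heavy ball and Nesterov's method. Up to a change of time scale, the method enters its leading terms through one constant $\rho$ (Section \ref{sec:nf}).
\item We find the asymptotics of the terminal sharpness for least squares problems of any codimension. There is a phase transition at $\kappa:=\rho\alpha/\mu=1$ (Theorem \ref{thm:main}).
\item We find the limiting loss curve on both sides of the critical step size, and the sharp order of the time needed to regain stability (Theorem \ref{thm:loss} and Corollary \ref{cor:time}).
\item We evaluate the law for matrix factorisation, where both phases occur (Corollary \ref{cor:mf}).
\end{enumerate}

\section{Related work}

\textbf{Sharpness of the limit:} For factorisation problems, \cite{wang} bounds the imbalance of the limit in terms of $\eta$, and \cite{kreisler} identifies a notion of sharpness which GD decreases monotonically on scalar networks. For particular small models, \cite{zhu,ahn,song} prove that the limiting sharpness is close to $2/\eta$. These last results concern small $\eta$, where the window is wide and the limit is far from the flat minima. Closest to our question, Hofmann \cite[Section 5.3]{hofmann} uses averaging to compute the endpoint of a burst in the two-factor scalar model, started just beyond the stable minima. In our regime the initial excess sharpness is arbitrarily large compared with the window, and the model is general. We know of no earlier statement of the fraction $\mu/\alpha$ or of the transition.

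\textbf{Bifurcation analysis:} The feedback between oscillation and sharpness was isolated in \cite{damian}. Up to normalisation, $\alpha$ is the classical flip coefficient \cite{kuznetsov}, whose sign is studied for GD in \cite{ms,litman,gan}. In particular, \cite{gan} treats convergence near a marginally stable minimiser at which the gradient of the sharpness along $M$ is nonzero. We borrow from \cite{mv} the reduction by a centre manifold and stable foliation, the Lyapunov function of Lemma \ref{lem:trap}, and the geometry of matrix factorisation.

\textbf{Momentum:} The stability thresholds of the heavy ball and of Nesterov's method appear in \cite{cohen}, and continuous-time models of their oscillations in \cite{regis}. In \cite{phun}, heavy-ball momentum is found to reach flatter minima through large catapults. That is a different regime: we fix the momentum and compare methods at equal stability thresholds close to $\lambda_*$.

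\section{Theoretical setting}

\subsection{Notation}

We write $\nabla_M$ and $\nabla_M^2$ for the Riemannian gradient and Hessian on $M$, and $\dagger$ for the pseudoinverse. The vector $\nabla^3\ell[\nu,\nu]$ is dual to $D^3\ell[\nu,\nu,\cdot]$. A prime on a variable denotes its value after one step. The positive constants $c,C$ may change between occurrences, and never depend on $t$ or $\eps$.

\subsection{Problem setting}

Let $f:\RB^p\to\RB^q$ be $C^\infty$ and let $\ell(w)=\frac12\|f(w)-\tau\|^2$.

\begin{assumption}\label{ass:reg}
The set $M:=f^{-1}\{\tau\}$ is nonempty and $Df$ is surjective along it.
\end{assumption}

Then $M$ is a manifold, and $\ker\nabla^2\ell(x)=T_xM$ for $x\in M$.

\begin{assumption}\label{ass:mb}
There is a submanifold $F\subset M$ of positive codimension along which $\lambda_1$ is a simple eigenvalue, $\lambda_1\equiv\lambda_*$ and $\nabla_M\lambda_1=0$. For $z\in F$, the restriction $H(z)$ of $\nabla_M^2\lambda_1(z)$ to the normal space of $F$ in $M$ is positive definite.
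\end{assumption}

Let $\mu(z)$ be the least eigenvalue of $H(z)$. Near a point of $F$, let $\nu$ be a smooth unit top eigenvector field of $\nabla^2\ell$ on $M$.

\begin{assumption}\label{ass:alpha}
Along $F$,
\begin{align}
\alpha:=\big\langle\nabla^3\ell[\nu,\nu],(\nabla^2\ell)^\dagger\nabla^3\ell[\nu,\nu]\big\rangle-\tfrac13D^4\ell[\nu,\nu,\nu,\nu]>0.
\end{align}
\end{assumption}

This $\alpha$ is the function $\alpha_\eta$ of \cite{mv} at $\eta=2/\lambda_*$. The three assumptions are in force throughout. In \cite{mv} it is further assumed that $D\alpha_\eta=0$ on $F$, which we never use, and that
\begin{align}\label{eq:I}
\nabla\ell(z+y\nu(z))\in\RB\nu(z)\quad\text{for all $(z,y)$ in a neighbourhood of $F\times\{0\}$}.\tag{I}
\end{align}
We use \eqref{eq:I} only for refinements. Set $\chi=0$ if \eqref{eq:I} holds and $\chi=1$ otherwise.

For fixed $\beta\in[0,1)$ and $\gamma\ge0$, we study the iteration
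\begin{align}\label{eq:method}
v_{t+1}=\beta v_t-\eta\nabla\ell(w_t),\qquad w_{t+1}=w_t+(1+\gamma)v_{t+1}-\gamma v_t,\qquad v_0=0.
\end{align}
This is GD if $\beta=\gamma=0$, the heavy ball if $\gamma=0$, and Nesterov's method (written at the look-ahead point) if $\gamma=\beta$. A minimiser is linearly stable when $\eta\lambda_1<\theta:=2(1+\beta)/(1+2\gamma)$. We parametrise the step size by the width $\eps$ of the stable window:
\begin{align}
\theta/\eta=\lambda_*+\eps.
\end{align}
Thus $\eps>0$ is subcritical, $\eps=0$ is critical and $\eps<0$ is supercritical. Finally, define
\begin{align}\label{eq:kappa}
a:=\frac{\theta}{(1-\beta)\lambda_*},\qquad
\rho:=\frac{(1-\beta)(1+2\gamma)^2}{1-\beta+4\gamma},\qquad
\kappa(z):=\frac{\rho\,\alpha(z)}{\mu(z)}.
\end{align}
For GD and for every heavy ball, $\rho=1$. For Nesterov's method, $\rho=1-4\beta^3/(1+3\beta)$, which decreases from $1$ to $0$ as $\beta$ increases.

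\subsection{Case study: matrix factorisation}\label{sec:mf}

Let $f(W_1,\dots,W_L)=W_L\cdots W_1$, where $L\ge2$, $W_l\in\RB^{d_l\times d_{l-1}}$ and all $d_l\ge d_L$. Let $\tau$ have rank $d_L$ and a simple top singular value $\sigma_1$. Take $F$ to be the set of global minimisers of $\lambda_1|_M$ at which $\lambda_1$ is simple. By \cite[Appendix E]{mv}, our assumptions and \eqref{eq:I} hold, with $\lambda_*=L\sigma_1^{2-2/L}$.

\begin{proposition}\label{prop:mf}
At every $z\in F$ one has $\alpha/\mu\ge(L-1)(5L-4)/3$. Equality holds on all of $F$ if $L=2$, or if every $d_l=1$.
\end{proposition}

In deeper networks the inequality can be strict. For $L=3$ and $2\times2$ factors, put $\varsigma=(\sigma_2/\sigma_1)^{1/3}$. At the balanced factorisation,
\begin{align}\label{eq:three}
\frac{\mu}{\alpha}=\frac{3}{22\,(1+\varsigma+\varsigma^2)}\bigg(1+\frac{\varsigma^2(1-\varsigma)}{(1+\varsigma)(2+\varsigma^2)}\bigg).
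\end{align}
Both statements are proved in Appendix \ref{app:mf}.

So GD has $\kappa\ge2$ on matrix factorisation, but other simple models give every positive value. Take $f(w)=\frac12(w_1^2+bw_2^2)$ with $b>1$, and $\tau=\frac12$. Then $\lambda_1=1+b(b-1)w_2^2$ on $M$ and \eqref{eq:I} holds at $(1,0)$. There $\alpha=8$ and $\mu=2b(b-1)$, so GD has $\kappa<1$ exactly when $b>(1+\sqrt{17})/2$.

\section{Normal form for GD and momentum near the flat minima manifold}\label{sec:nf}

Near $\bar z\in F$, write points of $M$ in Fermi coordinates $x=(z,u)$, where $z\in F$ and $u$ is expressed in an orthonormal normal frame. The \emph{excess sharpness} is
\[
g(x):=\lambda_1(x)-\lambda_*=\tfrac12\langle H(z)u,u\rangle+O(u^3).
\]
In the next theorem, $O(\cdot)$ denotes a sum of the listed monomials multiplied by $C^2$ functions of $(z,u,y,\eps)$, and $d$ stands for any of $u_i,y,\eps$. In later estimates, $d:=\|u\|+|y|+|\eps|$.

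\begin{theorem}\label{thm:nf}
There are $C^2$ functions $(x,y)=(z,u,y)\in M\times\RB$ of $(w,v,\eps)$, defined near $(\bar z,0,0)$, with the following properties.
\begin{enumerate}
\item The iteration \eqref{eq:method} acts on $(z,u,y)$ by a local diffeomorphism which reverses the sign of $y$. With
\[
h:=ay^2/2,\qquad A:=2\rho a,\qquad B(z):=2\rho\alpha(z),
\]
it has the form
\begin{align}
z'&=z+h\,O(u^2,h,\eps),\label{eq:z}\\
u'&=u-hH(z)u+h\,O(du,\chi h,\chi\eps),\label{eq:u}\\
h'&=h+h\big[A(g-\eps)(1+O(d))-B(z)h(1+O(d))\big].\label{eq:h}
\end{align}
\item An orbit in the domain remains there as long as $(z,u,y)$ remains in a fixed neighbourhood of $(\bar z,0,0)$. During this time
\[
w_t=x_t+y_t\nu(x_t)+O(y_t^2+e^{-ct}),\qquad v_t=O(|y_t|+e^{-ct}).
\]
\item At $v=0$ and $\eps=0$, the map $w\mapsto(z,u,y)$ is a submersion.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:nf}. We do not normalise the cubic coefficient, so the singular PDE of \cite{mv} is not needed.

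The following heuristic explains our results. In the clock $s_t=\sum_{j<t}h_j$, the normal form is an Euler scheme for a \emph{linear} system. Once $u$ has aligned with the softest direction of $H$, this system is
\begin{align}
\frac{dg}{ds}=-2\mu g,\qquad\frac{dh}{ds}=A(g-\eps)-Bh,
\end{align}
and $\kappa=B/(2\mu)$. For $\kappa\neq1$ its solutions are
\[
h=\frac{Ag}{B-2\mu}+De^{-Bs}-\frac{A\eps}{B},
\]
where $D$ depends on the initialisation. The clock stops when $h$ reaches zero. If $\kappa>1$, the middle term is negligible by then, so $g=(1-1/\kappa)\eps$ whatever $D$ was. If $\kappa<1$, the first term is negligible instead. The oscillation then outlives the excess sharpness which fed it, and $g\asymp\eps^{1/\kappa}$.

\section{Convergence theorems}

Let $\mathcal{B}\subset\RB^p$ be the set of initialisations whose critical orbit converges to a point of $F$. Points of $\mathcal B$ need not be close to $F$. Our theorems hold for the \emph{typical} points of $\mathcal B$. Informally, these are the points whose critical orbit excites both the oscillation and the softest direction of $H$; Definition \ref{def:typ} is the precise version.

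\begin{proposition}\label{prop:typ}
Almost every point in some neighbourhood of $F$ lies in $\mathcal B$ and is typical. For GD, if $\det(I-(2/\lambda_*)\nabla^2\ell)\ne0$ almost everywhere, then almost every point of $\mathcal B$ is typical. This determinant condition holds for matrix factorisation.
\end{proposition}

For the rest of this section, fix a typical $w_0$. Let $z_*\in F$ be the limit of its critical orbit, and evaluate $\alpha,\mu,\kappa$ at $z_*$. Constants may depend on $w_0$.

\subsection{Subcritical regime}

\begin{theorem}\label{thm:main}
For all small $\eps>0$, the iterates from $w_0$ converge to some $x_\infty(\eps)\in M$, and $x_\infty(\eps)\to z_*$ as $\eps\downarrow0$. The excess sharpness $\Delta(\eps):=\lambda_1(x_\infty(\eps))-\lambda_*$ satisfies
\begin{align}\label{eq:law}
\lim_{\eps\downarrow0}\frac{\Delta(\eps)}{\eps}=\max\Big\{0,\,1-\frac1\kappa\Big\}.
\end{align}
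More precisely, if $\kappa>1/2$ or \eqref{eq:I} holds, then there are $c>0$ and $C(w_0)>0$ such that
\begin{align}\label{eq:phases}
\Delta(\eps)=\begin{cases}
(1-1/\kappa)\,\eps\,(1+O(\eps^c)),&\kappa>1,\\
(1+o(1))\,\eps/\log(1/\eps),&\kappa=1,\\
C(w_0)\,\eps^{1/\kappa}(1+O(\eps^c)),&\kappa<1,
\end{cases}
\end{align}
and the unit normal direction from $F$ to $x_\infty(\eps)$ converges to a $\mu$-eigenvector of $H(z_*)$. In the remaining case, $\Delta(\eps)=O(\eps^{2-\delta})$ for every $\delta>0$.
\end{theorem}

Substituting Proposition \ref{prop:mf} and \eqref{eq:kappa} gives the following.

\begin{corollary}\label{cor:mf}
Consider matrix factorisation as in Subsection \ref{sec:mf}.
\begin{enumerate}
\item If $L=2$, then GD and the heavy ball have $\Delta(\eps)=\eps/2+O(\eps^{1+c})$, whatever the widths, target and momentum. For GD this reads
\[
\lambda_1(x_\infty)=\sigma_1+1/\eta+O\big((1/\eta-\sigma_1)^{1+c}\big).
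\]
\item At depth $L$, the limiting fraction of the window crossed by these methods is at most $3/((L-1)(5L-4))$. Equality holds for scalar factorisation.
\item Let $L=2$, and let $\beta_c\approx0.738$ be the positive root of $8\beta^3=1+3\beta$. Nesterov's method has
\[
\Delta(\eps)\sim\frac{1+3\beta-8\beta^3}{2(1+3\beta-4\beta^3)}\,\eps\quad(\beta<\beta_c),\qquad
\Delta(\eps)\asymp\eps^{\frac{1+3\beta}{2(1+3\beta-4\beta^3)}}\quad(\beta>\beta_c),
\]
and $\Delta(\eps)\sim\eps/\log(1/\eps)$ at $\beta=\beta_c$.
\end{enumerate}
\end{corollary}

At the customary value $\beta=0.9$, with equal stability thresholds, the heavy ball thus leaves excess sharpness about $\eps/2$. Nesterov's method leaves a power of $\eps$ with exponent about $2.36$.

\subsection{Critical regime and crossover}

The three regimes of \cite{mv,m25} turn out to be parts of one curve.

\begin{theorem}\label{thm:loss}
Suppose that $\kappa>1/2$ or \eqref{eq:I} holds. At $\eps=0$,
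\begin{align}
\lim_{t\to\infty}t\,\ell(w_t)=\frac{\lambda_*}{2a\min\{\rho\alpha,\mu\}}.
\end{align}
For $\eps\ne0$ of either sign, put $\omega:=2a\eps\min\{\rho,\mu/\alpha\}$. As $\eps\to0$ and $t\to\infty$ with $|\eps|t$ bounded,
\begin{align}\label{eq:curve}
\ell(w_t)=(1+o(1))\,\frac{\lambda_*}{\alpha}\,\frac{\eps}{e^{\omega t}-1}.
\end{align}
\end{theorem}

The right side of \eqref{eq:curve} decays like $1/t$ while $t\ll1/|\eps|$. It then decays exponentially if $\eps>0$, and levels off at $\lambda_*|\eps|/\alpha$ if $\eps<0$.

The time needed to regain stability is bounded in \cite[Theorem 5.1]{mv} by an unspecified power of $1/\eps$. For typical initialisations the sharp power is $\min\{1,\kappa\}$.

\begin{corollary}\label{cor:time}
Under the same hypothesis, let $\eps>0$ and let $T$ be the last time at which $\lambda_1(x_t)\ge\theta/\eta$. Then $T\sim\omega^{-1}\log\kappa$ if $\kappa>1$, $T\sim(A\eps\log(1/\eps))^{-1}$ if $\kappa=1$, and $T\asymp\eps^{-\kappa}$ if $\kappa<1$.
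\end{corollary}

\section{Limitations, discussion and conclusion}

Linear stability confines the terminal sharpness to a window. Near flat minima, the position within that window is set by the ratio $\kappa$ of two nonlinear rates. Methods with the same stability threshold can therefore have implicit biases of different orders.

\textbf{Order of limits:} We fix the initialisation and momentum before sending $\eps$ to zero. The estimates are not uniform as $\beta\to1$ or $\kappa\to1$. We report no experiments on how small $\eps$ must be in practice.

\textbf{Small $\kappa$ without invariant lines:} If $\kappa\le1/2$ and \eqref{eq:I} fails, we prove \eqref{eq:law} but only an upper bound on the order of $\Delta$. We expect the exponent $2$ to be generically sharp there.

\textbf{Global convergence:} We do not describe $\mathcal B$ away from $F$. Nor do we treat flat minima with a repeated top eigenvalue.

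\begin{thebibliography}{99}
\bibitem{ahn} K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez and Y. Zhang. Learning threshold neurons via edge of stability. NeurIPS, 2023.
\bibitem{cl} E. A. Coddington and N. Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.
\bibitem{cohen} J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
\bibitem{damian} A. Damian, E. Nichani and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
\bibitem{gan} E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.
\bibitem{hofmann} T. Hofmann. The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.
\bibitem{kreisler} I. Kreisler, M. S. Nacson, D. Soudry and Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. ICML, 2023.
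\bibitem{kuznetsov} Y. A. Kuznetsov. \emph{Elements of Applied Bifurcation Theory}. Springer, 1998.
\bibitem{litman} E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.
\bibitem{m25} L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu and R. Vidal. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. arXiv:2510.17506, 2025.
\bibitem{mv} L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
\bibitem{mm} J. E. Marsden and M. McCracken. \emph{The Hopf Bifurcation and Its Applications}. Springer, 1976.
\bibitem{ms} R. Mulayoff and S. U. Stich. On the stability of nonlinear dynamics in GD and SGD: beyond quadratic potentials. arXiv:2602.14789, 2026.
\bibitem{musat} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
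\bibitem{ppw} I. Panageas, G. Piliouras and X. Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. NeurIPS, 2019.
\bibitem{phun} P. Phunyaphibarn, J. Lee, B. Wang, H. Zhang and C. Yun. Gradient descent with Polyak's momentum finds flatter minima via large catapults. arXiv:2311.15051, 2023.
\bibitem{regis} E. Regis and S. Chewi. A rod flow model for Adam at the edge of stability. arXiv:2605.06821, 2026.
\bibitem{song} M. Song and C. Yun. Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. NeurIPS, 2023.
\bibitem{wang} Y. Wang, M. Chen, T. Zhao and M. Tao. Large learning rate tames homogeneity: convergence and balancing effect. ICLR, 2022.
\bibitem{zhu} X. Zhu, Z. Wang, X. Wang, M. Zhou and R. Ge. Understanding edge-of-stability training dynamics with a minimalist example. ICLR, 2023.
\end{thebibliography}

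\appendix

\section{Normal form}\label{app:nf}

The following reduction is standard for diffeomorphisms. We include a proof because our maps need not be invertible.

\begin{lemma}\label{lem:red}
Let $\mathcal T$ be a $C^\infty$ map fixing $0$. Suppose that each eigenvalue of $D\mathcal T(0)$ is either semisimple and equal to $\pm1$, or lies in the open unit disc. For every $n$ there are, near $0$, a $C^n$ centre manifold $\CC$ containing all fixed points and a $C^n$ retraction $\Pi$ onto $\CC$ with $\Pi\mathcal T=\mathcal T\Pi$. While an orbit stays near $0$, it approaches its image under $\Pi$ at a uniform exponential rate.
\end{lemma}

\begin{proof}
The centre manifold theorem \cite[Section 2]{mm} does not require invertibility. It gives a locally invariant $C^{n+1}$ manifold $\CC$ tangent to the centre subspace. Take coordinates $(\zeta_c,\zeta_s)$ with $\CC=\{\zeta_s=0\}$, in which $D\mathcal T(0)$ is the direct sum of an isometry and a strict contraction. After rescaling and cutting off the nonlinear part, $\mathcal T$ is globally $\delta$-close to $D\mathcal T(0)$ in $C^{n+1}$ and preserves $\CC$. Hence $\|\zeta_s'\|\le e^{-c}\|\zeta_s\|$, with $c$ independent of small $\delta$, and $\mathcal T_c:=\mathcal T|_\CC$ is a diffeomorphism. In particular, fixed points lie in $\CC$.

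Let $\Pi_j:=\mathcal T_c^{-j}\circ\mathrm{pr}_c\circ\mathcal T^j$. On $\{\|\zeta_s\|\le1\}$,
\[
\|\Pi_{j+1}-\Pi_j\|\le Ce^{-cj}(1+C\delta)^j\|\zeta_s\|.
\]
By the chain rule, the derivatives of $\Pi_j$ of orders $1,\dots,n+1$ are at most $C(1+C_n\delta)^j$. For small $\delta$, interpolation between $C^0$ and $C^{n+1}$ shows that $\|\Pi_{j+1}-\Pi_j\|_{C^n}$ decays geometrically. The limit $\Pi$ is a retraction satisfying $\Pi\mathcal T=\mathcal T_c\Pi$ and $\|\zeta-\Pi\zeta\|\le C\|\zeta_s\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nf}]
\textbf{Linear part.} At a fixed point $(x,0)$, the linearisation of \eqref{eq:method} has one $2\times2$ block for each Hessian eigenvalue $\lambda$. Its characteristic polynomial is
\[
(m-1)(m-\beta)+\eta\lambda\big((1+\gamma)m-\gamma\big).
\]
For $\lambda=0$ the roots are $1$ and $\beta$. For $0<\eta\lambda<\theta$, the polynomial is positive at $\pm1$ and its constant term lies in $(-1,1)$, so both roots are in the open unit disc. For $\eta\lambda=\theta$ the roots are $-1$ and $(2\gamma-\beta)/(1+2\gamma)\in(-1,1)$. The derivative of the first root with respect to $\eta\lambda$ is $-(1+2\gamma)^2/(1-\beta+4\gamma)$. Since $\eta\lambda_1-\theta=\eta(g-\eps)$, the root $m=m(x,\eps)$ near $-1$ satisfies
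\begin{align}\label{eq:m}
m^2=1+A(g-\eps)(1+O(d)).
\end{align}

\textbf{Coordinates.} Apply Lemma \ref{lem:red} to \eqref{eq:method}, with $\eps$ adjoined as a constant variable. Each step below loses finitely many derivatives, so we take $n$ large. Each $\eps$-slice of $\CC$ contains $M\times\{0\}$ as a hypersurface. Its tangent space at $(x,0)$ is invariant and close to the centre subspace, so it is the sum of $T_xM$ and the $m$-eigenline. We may therefore choose coordinates $(x,y)$ on the slice in which
\begin{align}\label{eq:K}
w=x+y\nu(x)+y^2k_2+y^3k_3+O(y^4),\qquad v=O(y),
\end{align}
and the map is
\[
x'=x+y^2X_2+y^3X_3+O(y^4),\qquad y'=my+y^2Y_2+y^3Y_3+O(y^4).
\]
All coefficients are functions of $(x,\eps)$. As $m^2\ne m$ and $m^3\ne1$, substitutions $y\mapsto y+\phi y^2$ and then $x\mapsto x+\psi y^3$ make $Y_2=0$ and $X_3=0$. They preserve the form \eqref{eq:K}.

\textbf{Quadratic coefficient.} Eliminating $v$ from \eqref{eq:method} gives
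\begin{align}\label{eq:rec}
w_{t+2}-(1+\beta)w_{t+1}+\beta w_t=-\eta\big((1+\gamma)\nabla\ell(w_{t+1})-\gamma\nabla\ell(w_t)\big).
\end{align}
By \eqref{eq:K}, $\nabla\ell(w)=\lambda_1y\nu+y^2G_2+y^3G_3+O(y^4)$, where
\[
G_2=\nabla^2\ell\,k_2+\tfrac12\nabla^3\ell[\nu,\nu],\qquad
\langle G_3,\nu\rangle=\lambda_1\langle k_3,\nu\rangle+D^3\ell[\nu,\nu,k_2]+\tfrac16D^4\ell[\nu,\nu,\nu,\nu].
\]
The $y^2$ terms of \eqref{eq:rec} give
\begin{align}\label{eq:y2}
(m^2-\beta)\big((m^2-1)k_2+X_2\big)=-\eta\big((1+\gamma)m^2-\gamma\big)G_2.
\end{align}
By first-order eigenvalue perturbation, the tangential part of $G_2$ is $\frac12\nabla_M\lambda_1$. Projecting \eqref{eq:y2} onto $T_xM$ and using \eqref{eq:m} yields $X_2=-\frac a2\nabla_M\lambda_1+O(u^2,\eps)$. In Fermi coordinates, $\nabla_M\lambda_1=(0,H(z)u)+O(u^2)$. This proves \eqref{eq:z}, and also
\begin{align}\label{eq:u1}
u'=u-hH(z)u+h\,O(u^2,h,\eps),
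\end{align}
which gives \eqref{eq:u} when $\chi=1$.

\textbf{Cubic coefficient.} Let $x\in F$ and $\eps=0$. Then $m=-1$ and $X_2=0$, so $G_2=0$ by \eqref{eq:y2}. Thus $\nabla^3\ell[\nu,\nu]$ is normal to $M$, and the normal part of $k_2$ is $-\frac12(\nabla^2\ell)^\dagger\nabla^3\ell[\nu,\nu]$. With $\bar k:=\langle k_3,\nu\rangle$, it follows that $\langle G_3,\nu\rangle=\lambda_*\bar k-\alpha/2$.

Up to $O(y^4)$, the point $x$ does not move and the next two values of $y$ are $-y+Y_3y^3$ and $y-2Y_3y^3$. The $\nu$-component of the $y^3$ terms of \eqref{eq:rec} is therefore
\[
-(3+\beta)Y_3+2(1+\beta)\bar k=-\theta(1+\gamma)Y_3+\eta(1+2\gamma)(\lambda_*\bar k-\alpha/2).
\]
The terms in $\bar k$ cancel, and $3+\beta-\theta(1+\gamma)=(1-\beta+4\gamma)/(1+2\gamma)$. Hence $Y_3=\rho a\alpha/2$ at such points. Since $h'/h=(m+Y_3y^2+O(y^3))^2$, equation \eqref{eq:h} follows from \eqref{eq:m}.

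\textbf{The case $\chi=0$.} Under \eqref{eq:I}, the states with $w-z,\,v\in\RB\nu(z)$ for some $z\in F$, and with $\eps$ arbitrary, form a locally invariant manifold. Let $\mathcal N$ be a centre manifold of the restricted map. At the fixed points over $F$, its tangent space is spanned by $TF$, $\partial_\eps$ and the $m$-eigenline, and $D\Pi$ is the identity on this space. So $\Pi(\mathcal N)$ is a locally invariant graph $u=y^2\varphi(z,y,\eps)$.

Put $\tilde u:=u-y^2\varphi$. By \eqref{eq:u1}, \eqref{eq:z} and \eqref{eq:h}, we have $\tilde u'=\tilde u-hH(z)\tilde u+h\mathcal R$ with $\mathcal R=O(\tilde u^2,y,\eps)$. Invariance forces $\mathcal R=0$ on $\{\tilde u=0\}$, so $\mathcal R=O(d\tilde u)$. Replacing $u$ by $\tilde u$ changes $x$ by $O(h)$ and $g$ by $O(dh)$, so \eqref{eq:z} and \eqref{eq:h} are preserved.

\textbf{Conclusion.} Extend the coordinates off $\CC$ by composing with $\Pi$. As domain take $\Pi^{-1}(V)\cap\{\|\zeta_s\|<c\}$ for a small neighbourhood $V$ in $\CC$. Item 2 follows from Lemma \ref{lem:red} and \eqref{eq:K}.

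At the base point, $D\Pi$ is the projection along the stable subspace. In a block with $\lambda=0$, the vector $(w,v)=(1,0)$ is the centre eigenvector. In the block with $\lambda=\lambda_*$ it is not an eigenvector, so its centre component is nonzero. This proves item 3.
\end{proof}

\section{Convergence theorems}

\subsection{Invariant neighbourhoods}

\begin{lemma}\label{lem:trap}
After shrinking the domain, there is $c_0>0$ such that $E:=\|u\|^2+c_0h$ satisfies
\begin{align}\label{eq:E}
E'\le E-ch(E+\eps)\quad(\eps\ge0),\qquad E'\le E-chE+Ch|\eps|\quad(\eps<0),
\end{align}
and $\|z'-z\|\le Ch(E+|\eps|)$.

If $\eps\ge0$, an orbit starting sufficiently close to a point of $F$ in the domain stays in the domain and converges to a point of $M$. Moreover, $\|z_j-z_t\|\le CE_t$ for $j\ge t$. If also $\eps=0$ and $h_0>0$, then $s_t:=\sum_{j<t}h_j\to\infty$ and $E_t\le E_0e^{-cs_t}$, so the limit lies in $F$.
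\end{lemma}

\begin{proof}
Equations \eqref{eq:u} and \eqref{eq:h} give
\[
\|u'\|^2\le(1-ch)\|u\|^2+Cdh(h+|\eps|),\qquad h'\le h+h\big(C\|u\|^2-ch-A\eps(1+O(d))\big).
\]
Choosing first $c_0$ and then $d$ small gives \eqref{eq:E}. The bound on $z'-z$ is \eqref{eq:z}.

For $\eps\ge0$ it follows that $\|z'-z\|+h^2\le C(E-E')$ and
\[
\|u'-u\|\le Ch(\sqrt E+\eps)\le C(\sqrt E-\sqrt{E'}).
\]
These bounds telescope. Hence the orbit is trapped, $x_t$ converges and $h_t\to0$.

If $\eps=0$, then $h'\ge h(1-Ch)$. Were $\sum_th_t$ finite with $h_0>0$, this would bound $h_t$ away from zero, a contradiction.
\end{proof}

\subsection{Critical regime}

Consider a critical orbit which converges to $z_*\in F$ and has $h_t>0$. Start the clock $s_t$ at a late time $t_0$. From now on $H,B,\mu$ are evaluated at $z_*$ unless an argument is shown. By Lemma \ref{lem:trap}, $d_t+\|z_t-z_*\|=O(e^{-cs_t})$. Therefore
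\begin{align}
u'&=(I-hH)u+h\,O(e^{-cs}\|u\|+\chi h),\label{eq:cu}\\
h'&=(1-Bh)h+h\big[\tfrac A2\langle Hu,u\rangle(1+O(e^{-cs}))+O(e^{-cs}h)\big].\label{eq:ch}
\end{align}
We use a discrete form of classical asymptotic integration \cite{cl}.

\begin{lemma}\label{lem:scalar}
Let $b>0$ with $bh_t\le1/2$, and let $\phi_{t+1}=(1-bh_t)\phi_t+h_t\psi_t$. Write $s=s_t$.
\begin{enumerate}
\item If $\psi=O(e^{-rs})$ with $r>b$, then $\phi=\phi_*e^{-bs}(1+O(e^{-cs}))+O(e^{-rs})$ for some $\phi_*$.
\item If $\psi=O(e^{-rs})$ with $r\le b$, then $\phi=O((1+s)e^{-rs})$.
\item Suppose $\psi=e^{-rs}(\psi_*+O(e^{-cs}))$. If $r<b$, then $e^{rs}\phi=\psi_*/(b-r)+O(e^{-cs})$. If $r=b$, then $e^{rs}\phi=\psi_*s+D+O(e^{-cs})$ for some $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_{j\ge t}h_j^2=O(e^{-cs_t})$, the product $Q_t:=\prod_{j<t}(1-bh_j)$ equals $e^{-bs_t}(Q_*+O(e^{-cs_t}))$ with $Q_*>0$. Now
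\[
\phi_t/Q_t=\phi_{t_0}+\sum_{j<t}h_j\psi_j/Q_{j+1}.
\]
Also $h_je^{(b-r)s_j}$ equals $\int_{s_j}^{s_{j+1}}e^{(b-r)s}\,ds$ up to a factor $1+O(e^{-cs_j})$. Each claim follows by integration.
\end{proof}

We call the condition ``$\chi=0$ or $B>\mu$'' the \emph{main case}. It is equivalent to ``\eqref{eq:I} holds or $\kappa>1/2$''. Define
\[
r:=\sup\{\bar r:\|u_t\|=O(e^{-\bar rs_t})\}\in(0,\infty],\qquad k:=\min\{B,2r\}.
\]

\begin{lemma}\label{lem:crit}
In the main case, $r\ge\mu$. If $r=\mu$ or $2r\le B$, then $e^{rs_t}u_t=u_*+O(e^{-cs_t})$ for some $u_*\ne0$ with $Hu_*=ru_*$; put $G:=r\|u_*\|^2/2$. Whatever the value of $r$, one has $h_t=P(s_t)(1+O(e^{-cs_t}))$, where
\begin{align}\label{eq:P}
P(s)=\begin{cases}AGe^{-2rs}/(B-2r),&2r<B,\\ (AGs+D)e^{-Bs},&2r=B,\\ De^{-Bs}\ \text{ with }D>0,&2r>B.\end{cases}
\end{align}
Finally, $th_t\to1/k$ and $\sqrt t\,u_t$ converges. The latter limit is a multiple of $u_*$ if $2r<B$, and is zero otherwise.
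\end{lemma}

\begin{proof}
Suppose that $h=O(e^{-\bar ks})$ with $0\le\bar k<k$. Lemma \ref{lem:scalar} applied to \eqref{eq:ch} improves $\bar k$ to any number below $\min\{\bar k+c,k\}$, with $c$ fixed. Hence $h=O(e^{-\bar ks})$ for every $\bar k<k$.

Suppose next that $r<\infty$, and that $\chi=0$ or $r<B$. The forcing in \eqref{eq:cu} is then $O(e^{-\bar rs})$ for some $\bar r>r$. Apply Lemma \ref{lem:scalar} in an eigenbasis of $H$. Components with eigenvalue above $r$ decay at a rate above $r$. So do those with eigenvalue below $r$, because their constants $\phi_*$ vanish by the definition of $r$. The same definition now forces $r$ to be an eigenvalue with some $\phi_*\ne0$. This gives $u_*$, and $r\ge\mu$.

The only other possibilities in the main case are $r=\infty$ and $r\ge B>\mu$. In both, $r>\mu$ and $2r>B$.

If $2r\le B$, the bracket in \eqref{eq:ch} is $e^{-2rs}(AG+O(e^{-cs}))$, and item 3 of Lemma \ref{lem:scalar} gives \eqref{eq:P}. If $2r>B$, item 1 applies. Here $D>0$ because $h'\ge(1-(B+Ce^{-cs})h)h$.

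In each case $Ag_t/h_t\to B-k$. By \eqref{eq:ch}, $1/h_{t+1}-1/h_t\to k$, so $th_t\to1/k$. The last claim follows by writing $\sqrt t\,u_t=\sqrt{th_t}\,u_t/\sqrt{h_t}$.
\end{proof}

In particular, $s_t=(1/k+o(1))\log t$.

\begin{definition}\label{def:typ}
Cover $F$ by countably many domains as in Lemma \ref{lem:trap}. A point $w_0\in\mathcal B$ is \emph{typical} if, in one such domain containing its limit, its critical orbit has $h_t>0$ for all large $t$ and, in the main case, $r=\mu$.
\end{definition}

\begin{proof}[Proof of Proposition \ref{prop:typ}]
The set $\{y=0\}$ is null in the coordinates $(z,u,y)$. We show that the orbits in the main case with $r>\mu$ also form a null set. We do so by rescaling them into orbits which converge to a saddle of a scheme with step $1/t$, and then using a cone argument of the kind familiar from saddle avoidance \cite{ppw,musat}.

Given such an orbit, choose a rational $\xi\ge1/2$ as follows. If $k>2\mu$, take $\xi=1/2$. Otherwise $k=B\le2\mu$, and we take $\mu/B<\xi<r/B$, with $\xi<1$ if $\chi=1$. In either case $\xi>\mu/k$. By Lemma \ref{lem:crit},
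\[
Z_t=(z_t,U_t,\Theta_t):=(z_t,t^\xi u_t,th_t)\longrightarrow Z_*=(z_*,U_*,1/k),
\]
where $U_*$ is orthogonal to $\ker(H-\mu I)$.

Fix the sign of $(-1)^ty_t$. Then the normal form at $\eps=0$ reads
\begin{align}\label{eq:scaled}
Z_{t+1}=Z_t+t^{-1}\Phi_t(Z_t).
\end{align}
Substitute $u=t^{-\xi}U$ and $y=\pm(2\Theta/(at))^{1/2}$ into \eqref{eq:z}--\eqref{eq:h}. Every remainder in $\Phi_t$ carries a negative power of $t$; for the term $\chi h$ this uses $\xi<1$. So $\Phi_t\to\Phi$ in $C^1$ on compact subsets of $\{\Theta>0\}$, where
\[
\Phi(z,U,\Theta)=\Big(0,\ \xi U-\Theta H(z)U,\ \Theta\big(1-B(z)\Theta+\mathbf 1_{\xi=1/2}\tfrac A2\langle H(z)U,U\rangle\big)\Big).
\]
If $He=\mu e$ and $e\ne0$, then $(0,e,0)$ is an eigenvector of $J:=D\Phi(Z_*)$ with eigenvalue $\xi-\mu/k>0$.

Let $V^+$ and $V^-$ be the spectral subspaces of $J$ for positive and nonpositive real parts. Choose an inner product making them orthogonal, and $b>0$, such that $\langle J\zeta,\zeta\rangle\ge4b\|\zeta\|^2$ on $V^+$ and $\langle J\zeta,\zeta\rangle\le b\|\zeta\|^2$ on $V^-$. Choose an open ball $\mathcal U$ about $Z_*$ on which $\|D\Phi_t-J\|\le b/2$ for large $t$. For large $t$, the difference $\zeta_t=\zeta_t^++\zeta_t^-$ of two solutions of \eqref{eq:scaled} in $\mathcal U$ satisfies
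\[
\|\zeta_t^+\|\ge\|\zeta_t^-\|\quad\Longrightarrow\quad
\|\zeta_{t+1}^+\|\ge(1+3b/t)\|\zeta_t^+\|\ge\|\zeta_{t+1}^-\|.
\]
A nonzero difference in this cone is therefore unbounded. Hence, for each large $t$, the time-$t$ values of solutions which stay in $\mathcal U$ thereafter lie on a Lipschitz graph over a subset of $V^-$. This is a null set.

For each $\xi$ and each sign, countably many such balls cover all possible limits $Z_*$. The reduced map is a local diffeomorphism, so the exceptional initial values of $(z,u,y)$ form a null set. Lemma \ref{lem:trap} and item 3 of Theorem \ref{thm:nf} now prove the first assertion.

For GD the update ignores $v$. An atypical point of $\mathcal B$ thus has an iterate in the null set of atypical points near $F$. A smooth map whose Jacobian is nonzero almost everywhere pulls null sets back to null sets, which proves the second assertion. The third is checked in Appendix \ref{app:mf}.
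\end{proof}

\subsection{Subcritical regime and crossover}

Fix a typical $w_0$ in the main case. Then $r=\mu$ and $k=\min\{B,2\mu\}$, and the three lines of \eqref{eq:P} correspond to $\kappa>1$, $\kappa=1$ and $\kappa<1$. A superscript $0$ marks the critical orbit. We write $\approx$ for equality up to a factor $1+O(|\eps|^c)$.

\begin{lemma}\label{lem:key}
There are $c_1,c_2\in(0,1)$ with the following property. Put
\[
t_\eps:=\lfloor|\eps|^{-c_1}\rfloor,\qquad S:=\frac{1+c_2}{k}\log\frac1{|\eps|},\qquad s_t:=s^0_{t_\eps}+\sum_{j=t_\eps}^{t-1}h_j.
\]
For small $\eps\ne0$, one has $h_t\approx h_t^0$ for $t_0\le t\le t_\eps$. For $t\ge t_\eps$, as long as $s_t\le S$, the orbit stays in the domain and
\begin{gather}
z_t=z_*+O(|\eps|^c),\qquad e^{\mu s_t}u_t=u_*+O(|\eps|^c),\qquad g_t\approx Ge^{-2\mu s_t},\label{eq:keyu}\\
h_t=(1+O(|\eps|^c))P(s_t)-(1+O(|\eps|^c))\frac{A\eps}B.\label{eq:keyh}
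\end{gather}
\end{lemma}

\begin{proof}
\textbf{Shadowing.} Use the variables $Z_t$ with $\xi=1/2$. By Lemma \ref{lem:crit}, $Z_t^0$ converges. Near its limit the maps $\Phi_t$ have a common Lipschitz constant $N$, and a nonzero $\eps$ changes the right side of \eqref{eq:scaled} by $O(|\eps|)$. At a fixed late time the two orbits differ by $O(|\eps|)$. Gr\"onwall's inequality gives $\|Z_t-Z_t^0\|\le C|\eps|t^{N+1}$ for as long as this bound is small.

Also $\|u^0_t\|\ge t^{-C}$ for large $t$. So, increasing $t_0$ if necessary and taking $c_1$ small, up to time $t_\eps$ the two orbits agree to relative error $O(|\eps|^{1/2})$ in $u$ and $h$, and to absolute error $O(|\eps|^{1/2})$ in $z$.

Put $\bar s:=s_{t_\eps}$, so that $\bar s\sim(c_1/k)\log(1/|\eps|)$. Lemmas \ref{lem:trap} and \ref{lem:crit} give \eqref{eq:keyu} at $t=t_\eps$, together with
\begin{align}\label{eq:start}
h_{t_\eps}\approx P(\bar s),\qquad E_{t_\eps}=O(|\eps|^c),\qquad|\eps|/h_{t_\eps}=O(|\eps|^c).
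\end{align}

\textbf{Freezing the coefficients.} If $\chi=1$ then $k>\mu$, and we choose $c_2$ with $(1+c_2)\mu<k$. If $\chi=0$, any $c_2$ will do. By \eqref{eq:E}, $E_t\le\max\{E_{t_\eps},C|\eps|\}$. While $s_t\le S$, the point $z_t$ moves by at most $CS(E_{t_\eps}+|\eps|)$. Thus the orbit stays in the domain, and $d_t+\|z_t-z_*\|\le\delta$ for some $\delta$ with $\delta S=O(|\eps|^c)$. The normal form becomes
\begin{align}
u'&=(I-hH)u+h\,O\big(\delta\|u\|+\chi(h+|\eps|)\big),\label{eq:fu}\\
h'&=\big(1-(B+O(\delta))h\big)h+hA(g-\eps)(1+O(\delta)).\label{eq:fh}
\end{align}
Since $\sum_jh_j(h_j+\delta)=O(\delta S)$, the product of the linear factors in \eqref{eq:fh} between times $j$ and $t$ is $\approx e^{-B(s_t-s_j)}$. Variation of constants gives
\begin{align}\label{eq:voc}
h_t=(1+O(|\eps|^c))e^{-B(s_t-\bar s)}h_{t_\eps}+A\sum_{j=t_\eps}^{t-1}(1+O(|\eps|^c))h_je^{-B(s_t-s_j)}(g_j-\eps).
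\end{align}

\textbf{The $u$-coordinate.} Suppose inductively that $\|u_j\|\le2\|u_*\|e^{-\mu s_j}$ for $t_\eps\le j<t$. Then \eqref{eq:voc} gives $h_j=O(s_je^{-ks_j}+|\eps|)$ for these $j$. The product of the factors $I-h_iH$ between times $j$ and $t$ has norm at most $e^{-\mu(s_t-s_j)}$, and it multiplies $u_*$ by a scalar $\approx e^{-\mu(s_t-s_j)}$. Hence \eqref{eq:fu} gives
\begin{align*}
\|e^{\mu s_t}u_t-u_*\|&\le C|\eps|^c+C\sum_{j=t_\eps}^{t-1}h_j\big(\delta+\chi s_je^{-(k-\mu)s_j}+\chi|\eps|e^{\mu s_j}\big)\\
&\le C\big(|\eps|^c+\delta S+\chi\bar se^{-(k-\mu)\bar s}+\chi|\eps|e^{\mu S}\big)=O(|\eps|^c).
\end{align*}
This closes the induction and proves \eqref{eq:keyu}.

\textbf{The $h$-coordinate.} Insert \eqref{eq:keyu} and \eqref{eq:start} into \eqref{eq:voc}. The first term and the terms in $g_j$ are positive, and their sum is
\[
\approx e^{-B(s_t-\bar s)}P(\bar s)+AG\int_{\bar s}^{s_t}e^{-B(s_t-s)}e^{-2\mu s}\,ds.
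\]
If $\kappa\ge1$, this expression equals $P(s_t)$, because $dP/ds=-BP+AGe^{-2\mu s}$. If $\kappa<1$, its first term equals $P(s_t)$ and its second is $O(e^{-(2\mu-B)\bar s})P(s_t)$.

The terms in $\eps$ have sum $\approx-(A\eps/B)(1-e^{-B(s_t-\bar s)})$. By \eqref{eq:start}, $|\eps|e^{-B(s_t-\bar s)}=O(|\eps|^c)P(s_t)$. This proves \eqref{eq:keyh}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
At any fixed time the state depends continuously on $\eps$. Applying Lemma \ref{lem:trap} from arbitrarily late fixed times shows that the orbit converges for small $\eps>0$, and that $x_\infty(\eps)\to z_*$.

\textbf{Main case.} On $[S-1,S]$ we have $P(s)=O(S\eps^{1+c_2})=o(\eps)$. If $s_t$ entered this interval, \eqref{eq:keyh} would make $h_t$ negative. The increments of $s_t$ are less than $1$, so $s_t<S-1$ for all $t$. Lemma \ref{lem:key} therefore applies for all time. Letting $t\to\infty$ and using $h_t\to0$, we obtain
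\begin{align}
P(s_\infty)\approx A\eps/B,\qquad\Delta(\eps)\approx Ge^{-2\mu s_\infty}.
\end{align}
Now use \eqref{eq:P}.
\begin{itemize}
\item If $\kappa>1$, then $\Delta\approx(B-2\mu)\eps/B=(1-1/\kappa)\eps$.
\item If $\kappa=1$, then $(Bs_\infty+O(1))\Delta\approx\eps$ and $Bs_\infty\sim\log(1/\eps)$.
\item If $\kappa<1$, then $\Delta\approx G\,(A\eps/(BD))^{1/\kappa}$.
\end{itemize}
This is \eqref{eq:phases}. By \eqref{eq:keyu}, the limiting direction is $u_*/\|u_*\|$.

\textbf{Remaining case.} Here $B\le\mu$. Fix a small $\delta>0$; the constants $C$ below do not depend on it. By Lemma \ref{lem:trap}, there is $t_1$ such that $d_t+\|z_t-z_*\|\le\delta^2$ for all $t\ge t_1$ and all small $\eps>0$. Restart the clock at $t_1$.

With $B_+=B+C\delta$, equation \eqref{eq:h} gives $h'\ge(1-B_+h)h-2A\eps h$. So the quantity $h+2A\eps/B_+$ is multiplied by at least $1-B_+h$ at each step. Since $h_t\to0$, $\sum_th_t^2\le C$, and $h_{t_1}$ is bounded below as $\eps\to0$, we get $e^{-B_+s_\infty}=O(\eps)$.

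Next put $W:=\delta\|u\|+h$. Using $\mu\ge B$ and $\|u\|^2\le\delta W$, equations \eqref{eq:u} and \eqref{eq:h} give
\[
W'\le(1-B_-h)W+C\eps h,\qquad B_-=B-C\delta.
\]
Hence $W_\infty\le e^{-B_-s_\infty}+C\eps=O(\eps^{B_-/B_+})$, and so $\Delta=O(\eps^{2B_-/B_+})$. As $\delta$ is arbitrary, this proves the last assertion, and \eqref{eq:law} follows in all cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
By item 2 of Theorem \ref{thm:nf},
\begin{align}\label{eq:lossh}
\ell(w_t)=(1+o(1))\lambda_*h_t/a
\end{align}
whenever $t\to\infty$, $(x_t,h_t)\to(z_*,0)$ and $th_t$ is bounded below. At $\eps=0$, the claim follows from $th_t\to1/k$ and $k=2\min\{\rho\alpha,\mu\}$.

For $\eps\ne0$, note that $\omega=kA\eps/B$. Let $R_t:=1/P(s_t)$ for $t\ge t_\eps$. The logarithmic derivative of $P$ is $-k+o(1)$ uniformly on $[\bar s,\infty)$. While $s_t\le S$, equation \eqref{eq:keyh} therefore gives
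\[
R_{t+1}-R_t=(k+o(1))h_tR_t=k(1+o(1))-\omega(1+o(1))R_t.
\]
Also $R_{t_\eps}\sim kt_\eps$ and $\omega t_\eps\to0$. For bounded $|\eps|t$, solving this recursion yields
\begin{align}\label{eq:R}
R_t=(1+o(1))\,k\,\frac{1-e^{-\omega t}}{\omega}.
\end{align}
In particular $R_t=O(1/|\eps|)$, so $s_t$ does not reach $[S-1,S]$ in this range, for either sign of $\eps$. Substituting \eqref{eq:R} into \eqref{eq:keyh} gives $h_tR_t=e^{-\omega t}+o(1)$. Hence
\[
h_t=(1+o(1))\frac{\omega}{k(e^{\omega t}-1)}.
\]
The same formula holds as $t\to\infty$ with $t\le t_\eps$, since there $h_t\approx h_t^0\sim1/(kt)$. Finally $\omega/k=a\eps/\alpha$, so \eqref{eq:lossh} gives \eqref{eq:curve}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:time}]
The condition defining $T$ is $g_t\ge\eps$. By \eqref{eq:keyu}, $g_t$ is decreasing for $t\ge t_\eps$ up to a factor $1+o(1)$. Combine \eqref{eq:keyu}, \eqref{eq:P} and \eqref{eq:R}. If $\kappa>1$, then $g_t\sim(1-1/\kappa)\eps/(1-e^{-\omega t})$ for bounded $\eps t$. For $t_\eps\le t=o(1/\eps)$, we get $g_t\sim1/(At\log t)$ if $\kappa=1$, and $g_t\asymp t^{-1/\kappa}$ if $\kappa<1$. We may take $c_1<\min\{1,\kappa\}$, and solving $g_t=\eps$ gives the three claims.
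\end{proof}

\section{Matrix factorisation}\label{app:mf}

\begin{proof}[Proof of Proposition \ref{prop:mf}]
The ratio $\alpha/\mu$ is unchanged by scaling $\tau$, so let $\sigma_1=1$. We use the following results of \cite[Appendix E]{mv}.
\begin{itemize}
\item On $F$, $\alpha=(L-1)(20L-16)/3$.
\item Up to isometry, each point of $F$ has factors $\mathrm{diag}(1,\overline W_l)$.
\item At such a point, the spectrum of $H$ consists of the eigenvalue $4$ and the eigenvalues of an explicit positive definite pencil $(\mathbf H,\mathbf G)$ on $\prod_{l=1}^{L-1}\RB^{d_l-1}$.
\end{itemize}
Thus $\mu\le4$, which is the stated inequality. If all $d_l=1$, the pencil is absent and $\mu=4$.

For $L=2$, put $P_1:=\overline W_1\overline W_1^T$ and $P_2:=\overline W_2^T\overline W_2$. On $F$ one has $0\preceq P_i\prec I$, and the pencil of \cite[Proposition E.5]{mv} is
\[
\mathbf H=2\big(I+P_1(I-P_1)^{-1}+P_2(I-P_2)^{-1}\big),\qquad
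\mathbf G=\big((I+P_1)^{-1}+(I+P_2)^{-1}\big)^{-1}.
\]
The inequality between the harmonic and arithmetic means of positive definite matrices gives
\[
4\mathbf G\preceq2I+P_1+P_2\preceq\mathbf H.
\]
Every eigenvalue of the pencil is therefore at least $4$, and $\mu=4$.
\end{proof}

\textbf{Verification of \eqref{eq:three}:} Here $\alpha=88/3$ and every $\overline W_l=\varsigma$. With $\Gamma_{01}=(\varsigma,\varsigma^2)$ and $\Gamma_{10}=(\varsigma^2,\varsigma)$, the pencil is
\[
\mathbf H=2\bigg(I+\frac{\Gamma_{01}^T\Gamma_{01}+\Gamma_{10}^T\Gamma_{10}}{(1-\varsigma^2)(2+\varsigma^2)}\bigg),\qquad
\mathbf G=\frac12\begin{pmatrix}1+\varsigma^2&-\varsigma\\-\varsigma&1+\varsigma^2\end{pmatrix}.
\]
Its eigenvectors are $(1,\pm1)$. The eigenvalue on $(1,1)$ exceeds $4$. The eigenvalue on $(1,-1)$ is
\[
\frac{4}{1+\varsigma+\varsigma^2}\bigg(1+\frac{\varsigma^2(1-\varsigma)}{(1+\varsigma)(2+\varsigma^2)}\bigg)<4,
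\]
so this is $\mu$.

\textbf{The determinant condition in Proposition \ref{prop:typ}:} The function $\det(I-(2/\lambda_*)\nabla^2\ell)$ is a polynomial, so it suffices to find one point where it is nonzero. Given a point of $M$, consider $(W_1/b,bW_2,W_3,\dots,W_L)\in M$. There
\[
Df\,Df^T\succeq b^2\,(W_L\cdots W_2)(W_L\cdots W_2)^T\otimes I,
\]
and $W_L\cdots W_2$ has full row rank. For large $b$, each eigenvalue of the Hessian is thus either zero or larger than $\lambda_*/2$, and the determinant does not vanish.

\end{document}
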